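# A Policy Gradient Primal-Dual Algorithm for Constrained MDPs with Minimax Uniform-PAC and Last-Iterate Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitamura et al. (2024) gave the first Uniform-PAC algorithm for online constrained Markov decision processes (CMDPs). Under Slater's condition, it makes $\tilde O(\varepsilon^{-7})$ mistakes of size $\varepsilon$. We give a policy gradient primal-dual algorithm that makes $\tilde O(XAH^3\varepsilon^{-2})$ mistakes for any fixed number of constraints, where $X$, $A$ and $H$ are the numbers of states, actions and steps. This is minimax optimal up to logarithms, has no lower-order terms, and does not need Slater's condition. The same quantity bounds the time of the last mistake, so the Markov policy deployed in every episode $k$ has optimality gap and constraint violation $\tilde O(\sqrt{XAH^3/k})$. If Slater's condition holds with an unknown gap, a variant deploys only finitely many unsafe policies and still converges at rate $\tilde O(k^{-1/2})$.

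## 1 Introduction

In an online CMDP, an agent must learn to maximize its return in an unknown environment while keeping several other returns above given thresholds. Linear programming methods solve this problem over occupancy measures (Efroni et al., 2020). Primal-dual (PD) methods update the policy directly, but their iterates can oscillate between unsafe and overly cautious policies.

A regret bound does not exclude such oscillation. Kitamura et al. (2024) therefore adopted the Uniform-PAC criterion of Dann et al. (2017), which bounds the number of episodes with error above $\varepsilon$, for all $\varepsilon$ at once. Their algorithm UOpt-RPGPD has a mistake bound of order $\varepsilon^{-7}$ and regret of order $K^{6/7}$. They left open whether this loss is inherent in Uniform-PAC PD algorithms.

Later work improved separate parts of that guarantee (Table 1). Stradi et al. (2025a) obtained $\tilde O(\sqrt K)$ strong regret, without convergence of the deployed policies. Zuo et al. (2026) and Tran et al. (2026) gave last-iterate bounds at suboptimal rates. C. Liu et al. (2025) attained the minimax sample complexity for one constraint, but for a mixture policy that is output at the end of a run tuned to one accuracy. These results leave the following question:

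> *Can a policy gradient PD algorithm attain the minimax error rate in every episode that it plays?*

We show that it can, with an algorithm called **Cap**ped **Opt**imistic **P**olicy **G**radient **P**rimal-**D**ual (`CapOpt-PGPD`). It makes at most $M$ policy updates per episode. With $M=1$, its cost per episode has the same order as that of UOpt-RPGPD, and its mistake bound is optimal in $X$, $A$ and $\varepsilon$. With $M=H$, the bound is also optimal in $H$. To our knowledge, a minimax bound for every episode is new even for unconstrained MDPs. Appendix A discusses further work and the sources of our techniques.

**Table 1.** Guarantees for one constraint, with logarithms omitted. Entries without $X,A,H$ show only the dependence on $\varepsilon$ or $K$.

| Algorithm | Episodes for accuracy $\varepsilon$ | Policies covered | Strong regret; violation | Slater gap in bound? |
|---|---|---|---|---|
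| Kitamura et al. (2024) | $b_{\rm gap}^{-7}X^{7/2}A^2H^{25}\varepsilon^{-7}$ | all but that many, all $\varepsilon$ | $K^{6/7}$; same | yes |
| Stradi et al. (2025a) | – | – | $\sqrt K$; same | yes |
| Zuo et al. (2026) | $\varepsilon^{-4}$ | last iterate, one $\varepsilon$ | $K^{5/6}$; $1$ | yes |
| Tran et al. (2026) | $\varepsilon^{-6}$ | last iterate, one $\varepsilon$ | – | yes |
| C. Liu et al. (2025) | $XAH^3\varepsilon^{-2}$ | output mixture, one $\varepsilon$ | – | no |
| **Theorem 4.1**, $M=1$ | $XAH^4\varepsilon^{-2}$ | every later one, all $\varepsilon$ | $\sqrt{XAH^4K}$; same | no |
| **Theorem 4.1**, $M=H$ | $XAH^3\varepsilon^{-2}$ | every later one, all $\varepsilon$ | $\sqrt{XAH^3K}$; same | no |
| **Theorem 4.4**, $M=H$ | $b_{\rm gap}^{-2}XAH^5\varepsilon^{-2}$ | every later one, all $\varepsilon$, exactly safe | $\sqrt K$; $1$ | yes |

## 2 Preliminary

Write $[N]=\{1,\dots,N\}$ and $[t]_+=\max\{t,0\}$. For a distribution $p$ and a function $f$, let $pf$ and $\sigma(p,f)$ be the mean and standard deviation of $f$ under $p$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

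**Constrained Markov Decision Processes.** We use the model of Kitamura et al. (2024). It has a state space $\mathcal X$ of size $X$, an action space $\mathcal A$ of size $A\ge2$, a horizon $H$, and a fixed initial state $x_1$. Put $\mathcal Z=[H]\times\mathcal X\times\mathcal A$ and $d=XAH$. At a triple $z=(h,x,a)$, the next state has law $P_z$. There are rewards $r^0,\dots,r^N:\mathcal Z\to[0,1]$ and thresholds $b\in[0,H]^N$, where $N\ge0$.

**Policy and Value Functions.** A policy is always a randomized Markov policy $\pi_h(a\mid x)$. We work with the normalized values

$$J^n(\pi)=\frac1H\,\mathbb E_{\pi,P}\Big[\sum_{h=1}^H r^n_h(x_h,a_h)\Big]\in[0,1].$$

### 2.1 Learning Problem Setup

The agent knows the rewards and thresholds, but not $P$. In episode $k$ it deploys a policy $\pi^k$ and observes one trajectory. We assume that
$$\Pi_{\rm safe}=\{\pi: HJ^n(\pi)\ge b^n\text{ for all }n\in[N]\}$$
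is nonempty, and let $\pi^\star$ maximize $J^0$ over it. The next assumption is used only in Theorem 4.4.

**Assumption 2.1 (Slater point).** There are an unknown policy $\pi_{\rm safe}$ and an unknown $b_{\rm gap}\in(0,H]$ with $HJ^n(\pi_{\rm safe})\ge b^n+b_{\rm gap}$ for all $n\in[N]$.

### 2.2 Performance Measure

The optimality gap and the constraint violation in episode $k$ are

$$\Delta^k_{\rm ret}=H\,[J^0(\pi^\star)-J^0(\pi^k)]_+,\qquad \Delta^k_{\rm vio}=\max_{n\in[N]}\,[b^n-HJ^n(\pi^k)]_+,$$

with $\Delta^k_{\rm vio}=0$ if $N=0$. Their sums over $k\le K$ are the *strong regret* and the *strong violation*. Let $\Delta^k=\max\{\Delta^k_{\rm ret},\Delta^k_{\rm vio}\}\le H$.

**Definition 2.2.** Fix $\delta\in(0,1]$. An algorithm is *Uniform-PAC* with bound $F$ if, with probability at least $1-\delta$,
$$\#\{k:\Delta^k>\varepsilon\}\le F(\varepsilon)\quad\text{for all }\varepsilon\in(0,H].$$
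It has the *uniform last-iterate* property with bound $F$ if, with probability at least $1-\delta$,
$$\Delta^k\le\varepsilon\quad\text{for all }\varepsilon\in(0,H]\text{ and all }k>F(\varepsilon).$$

The second property implies the first. It is the constrained version of the criterion of J. Liu et al. (2024).

## 3 The CapOpt-PGPD Algorithm

The algorithm works in stages (Algorithm 1). A stage receives an incumbent policy $\bar\pi$, normalized thresholds $\beta\in\mathbb R^N$, an accuracy $\kappa\in(0,1/2]$, and a confidence level $\delta'\in(0,1]$. It aims to halve the incumbent's error bound without deploying a much worse policy. Its parameters are

$$\Lambda=\frac{(N+2)d}{\kappa\delta'},\quad \iota=50+\lceil3\log_2\Lambda\rceil,\quad L=20\iota^2,\quad \eta=\frac1{324},\quad T=\Big\lceil\frac{648H\ln A}{\kappa^2}\Big\rceil. \tag{1}$$

A stage combines three techniques: (i) optimism with a cap on uncertainty, (ii) PD updates whose result does not depend on their order, and (iii) a bonus calibrated on holdout data.

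**Capped Optimism.** For each $z$, the stage keeps a *training list* and a *holdout list* of observed next states, and a *level* $\ell_z\in\{1,2,4,\dots\}$. Let $n_z$ be the length of the training list, and let $m_z$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding $n_z/8$. Let $\hat P_z$ be the empirical law of the first $m_z$ training entries. We add an absorbing state $\dagger$ with zero rewards and set

$$\gamma_z=\frac{\ell_zL}{m_z},\qquad c_z=\min\{1,576\gamma_z\},\qquad \tilde P_z=(1-c_z)\hat P_z+c_z\mathbb 1_\dagger. \tag{2}$$

If $m_z=0$, this means $c_z=1$ and $\tilde P_z=\mathbb 1_\dagger$. Consider the $N+2$ trajectory payoffs

$$G^n=\frac1H\sum_{h=1}^H r_h^n(x_h,a_h)\quad(0\le n\le N),\qquad G^\dagger=\mathbb 1\{x_{H+1}=\dagger\}.$$

Let $\tilde J^n(\pi)$ and $U(\pi)$ be the expectations of $G^n$ and $G^\dagger$ under $(\pi,\tilde P)$. The absorption probability $U(\pi)$ measures the uncertainty of $\pi$. With the optimistic values $\mathsf O^n(\pi)=\tilde J^n(\pi)+U(\pi)/\kappa$, the stage approximately solves

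$$\max_\pi\ \mathsf O^0(\pi)\quad\text{subject to}\quad \mathsf O^n(\pi)\ge\beta^n-5\kappa\ \ (n\in[N]),\qquad U(\pi)\le40\kappa^2. \tag{3}$$

The cap on $U$ keeps the error of the deployed policy of order $\kappa$. It does not stop exploration, because a mixture of the incumbent and an optimal policy that reaches the cap earns enough bonus to cover the incumbent's error (Lemma D.6).

**Order-Independent Primal-Dual Updates.** Let $Y=\sum_h g_h(x_h,a_h)+g_\dagger G^\dagger$ be a payoff, where $g_\dagger\in\mathbb R$ and $g_h(\dagger,\cdot)=0$. We define $\mu^+=\mathrm{Update}(\mu,Y)$ by one backward pass. Put $W_{H+1}=0$ on $\mathcal X$ and $W_h(\dagger)=g_\dagger$ for all $h$. For $x\in\mathcal X$, put

$$
\begin{aligned}
Q_h(x,a)&=g_h(x,a)+\tilde P_{(h,x,a)}W_{h+1},\qquad W_h(x)=\ln\sum_a\mu_h(a\mid x)e^{Q_h(x,a)},\\
\mu^+_h(a\mid x)&=\mu_h(a\mid x)\,e^{Q_h(x,a)-W_h(x)}.
\end{aligned}\tag{4}
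$$

This is a policy mirror ascent step. It has the multiplicative form of natural policy gradient, with a log-sum-exp backup in the critic. The dual step in Algorithm 3 selects one of the payoffs

$$Y^n=\eta(\kappa G^n+G^\dagger)\quad(0\le n\le N),\qquad Y^\dagger=-\eta G^\dagger,$$

and increments its multiplier. Each iterate equals $\mathrm{Update}(\text{uniform},\sum_j\lambda^jY^j)$, the softmax policy of the entropy-regularized Lagrangian (Lemma C.4). Given the model, it is therefore described by $N+2$ integers.

**Holdout-Calibrated Bonus.** A bonus valid for all value functions at once would cost a factor $X$. We instead start with a small bonus and raise it only where a holdout test detects overfitting.

Let $\check P_zf$ and $\check s_z(f)^2$ be the sample mean and unbiased sample variance of $f$ on the first $m_z$ holdout entries. To *audit* a policy at $z=(h,x,a)$, take its $N+2$ value functions $f:\mathcal X\to[0,1]$ at step $h+1$ under $\tilde P$, one for each of $G^0,\dots,G^N,G^\dagger$. The audit passes if each of them satisfies

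$$|\hat P_zf-\check P_zf|\le2\sqrt{\gamma_z}\,\check s_z(f)+4\gamma_z. \tag{5}$$

> **Algorithm 1: `CapOpt-PGPD`**
>
> **Input:** $\delta\in(0,1]$, updates per episode $M\in\mathbb N$, initial margin $\xi\in\{0,1\}$.
>
> Let $\bar\pi$ be uniform and $\kappa=1/2$. For $i=1,2,\dots$:
> 1. Call `Stage` with $\bar\pi$, $\kappa$, thresholds $\beta^n=b^n/H+\xi$, and $\delta'=2^{-i}\delta$.
> 2. If it returns a policy, make that policy $\bar\pi$, set $\kappa\leftarrow\kappa/2$, and then set $\xi\leftarrow\min\{\xi,113\kappa\}$.
> 3. If it returns $\bot$, set $\xi\leftarrow\xi/2$.

> **Algorithm 2: `Stage`**
>
> Start with empty lists and all $\ell_z=1$. Repeat the following *round*. To abort means to return $\bot$.
> 1. Compute the quantities in (2) and freeze them for this round. Run `Plan` while deploying $\bar\pi$ for $\lceil T/M\rceil$ episodes, and discard the data from these episodes.
> 2. If $U(\bar\pi)>\kappa^2$, let the *candidate* $\pi$ be $\bar\pi$. Otherwise let it be the output of `Plan`, and return $\bot$ if that output is $\bot$.
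> 3. Abort if some $z$ with $c_z<1$ has fewer than $m_z$ holdout entries. Otherwise audit $\pi$ at every $z$ with $c_z<1$, and double $\ell_z$ wherever the audit fails. If any audit failed, start the next round.
> 4. If $U(\pi)\le\kappa^2$, return $\pi$.
> 5. Deploy $\pi$ in pairs of episodes until, after a pair, some $m_z$ has changed. The first episode of a pair extends the training lists, and the second extends the holdout lists. Abort as soon as the stage has played $2^\iota$ pairs.

> **Algorithm 3: `Plan`**
>
> Let $\mu$ be uniform and $\lambda=0$. Repeat $T$ times:
> 1. *Dual step.* If $U(\mu)>80\kappa^2$, let $j=\dagger$. Otherwise, if $\mathsf O^n(\mu)<\beta^n-6\kappa$ for some $n\in[N]$, let $j$ be the least such $n$. Otherwise let $j=0$ and *mark* $\mu$. Increase $\lambda^j$ by one.
> 2. *Primal step.* Set $\mu\leftarrow\mathrm{Update}(\mu,Y^j)$.
>
> Return the marked policy with the largest $\mathsf O^0$, taking the earliest in a tie. Return $\bot$ if none was marked.

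A PD step and a full audit each cost $O((N+1)X^2AH)$ arithmetic operations. The cost per episode is therefore $O(M(N+1)X^2AH)$, independently of $k$.

## 4 Uniform-PAC Analysis

Put
$$\nu=\min\{N+1,X\},\qquad \Gamma=\nu+H/M.$$

**Theorem 4.1.** There is an absolute constant $C\ge1$ such that `CapOpt-PGPD` with initial margin $\xi=0$ has the uniform last-iterate property, and hence is Uniform-PAC, with

$$F(\varepsilon)=C\,\frac{\Gamma XAH^3}{\varepsilon^2}\,\ln^3\frac{(N+2)XAH^2}{\varepsilon\delta}. \tag{6}$$

The proof is in Appendix D.

**Corollary 4.2.** With probability at least $1-\delta$, for all $k\ge1$,

$$\Delta^k\le\sqrt{\frac{2C\,\Gamma XAH^3}{k}\,\ln^3\frac{(N+2)XAHk}{\delta}}.$$

On the same event, the strong regret and strong violation are $\tilde O(\sqrt{\Gamma XAH^3K})$ for all $K$.

*Proof.* Call the right-hand side $\varepsilon$. The bound is trivial if $\varepsilon>H$. Otherwise $H/\varepsilon\le k$ gives $F(\varepsilon)\le k/2$, and Theorem 4.1 applies. Summing over $k$ gives the second claim. ∎

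**Remark 4.3 (Optimality).** Suppose that $X=3+(A^q-1)/(A-1)\ge6$ for an integer $q$, that $H\ge3q$, and that $K\ge XAH$. Domingues et al. (2021, Theorem 9) show that every algorithm has expected regret at least $\sqrt{XAH^3K}/(48\sqrt6)$ on some MDP. Their instances differ only in their transitions, and each is a CMDP with $b=0$.

A Uniform-PAC bound $\tilde O(B\varepsilon^{-2})$, used with $\delta=1/K$, gives expected regret $\tilde O(\sqrt{BK})+2H$. Taking $K$ to be a large constant multiple of $XAH$ shows that $B=\tilde\Omega(XAH^3)$. Thus (6) is optimal up to logarithms for fixed $N$ and $M=H$, among all algorithms.

With a positive margin, the deployed policies become exactly safe after finitely many episodes.

**Theorem 4.4.** Suppose that Assumption 2.1 holds, and run `CapOpt-PGPD` with initial margin $\xi=1$. There is an absolute constant $C'$ such that, with probability at least $1-\delta$:

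1. For all $\varepsilon\in(0,H]$, we have $\pi^k\in\Pi_{\rm safe}$ and $\Delta^k_{\rm ret}\le\varepsilon$ whenever
$$k>C'F(\varepsilon b_{\rm gap}/H)=\tilde O\big(\Gamma XAH^5b_{\rm gap}^{-2}\varepsilon^{-2}\big).$$
2. The total violation satisfies $\sum_{k=1}^\infty\Delta^k_{\rm vio}=\tilde O(\Gamma XAH^3/b_{\rm gap})$.

The proof is in Appendix E. Taking $\varepsilon=H$ shows that no unsafe policy is deployed after $\tilde O(\Gamma XAH^3/b_{\rm gap}^2)$ episodes. As in Corollary 4.2, the strong regret is $\tilde O(b_{\rm gap}^{-1}\sqrt{\Gamma XAH^5K})$.

## 5 Conclusion

The $\varepsilon^{-7}$ rate of Kitamura et al. (2024) is not inherent in Uniform-PAC PD algorithms. For a fixed number of constraints, such an algorithm can attain the minimax rate in every episode, assuming only feasibility.

**Limitation and Future Work.** Unlike UOpt-RPGPD, our algorithm restarts its inner iteration and deploys only selected iterates. We do not prove the same rate for a method that deploys every inner iterate. We also do not know whether the term $H/M$ can be removed, or whether $\nu$ can be replaced by $\log(N+2)$. The constants are large, and we report no experiments.

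## Appendix A. Related Work

**Online CMDP Algorithms.** Müller et al. (2024) proved $\tilde O(K^{0.93})$ strong regret for a regularized PD method. Stradi et al. (2025b) obtained $\tilde O(\sqrt K)$ regret with near-constant strong violation by optimizing over occupancy measures. Theorem 4.4 adds a bound for every episode and uses policy updates. For linear CMDPs with one constraint, Ghosh et al. (2024) and Zhou (2026) search over the multiplier of a softmax policy. Zhou obtains $\tilde O(\sqrt K)$ strong regret and violation without Slater's condition. These are cumulative guarantees.

**Uniform Last-Iterate Guarantees.** J. Liu et al. (2024) obtained the rate $\tilde O(k^{-1/2})$ for unconstrained tabular MDPs by policy elimination. They also showed that standard optimistic bandit algorithms miss this rate, which motivates the cap in (3). Dann et al. (2019) studied computable per-episode error certificates, a role played here by $U$.

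**Sources of the Techniques.**

- Absorbing states for poorly known transitions appear in Brafman and Tennenholtz (2002). Count-dependent absorption appears in Zhang et al. (2021).
- The switching rule in `Plan` is due to Polyak (1967) and was applied to CMDPs by Xu et al. (2021). Update (4) is mirror ascent with conditional entropy (Neu et al., 2017).
- The union bound over doubling schedules adapts the profile argument of Zhang et al. (2024). C. Liu et al. (2025) combined that argument with a discretized multiplier.
- Reusing a holdout set when few tests fail follows Dwork et al. (2015) and Blum and Hardt (2015).
- Lemma C.3 is a total variance argument in the style of Azar et al. (2017).
- Mixing with a baseline policy and tightening the thresholds appear in T. Liu et al. (2021). Decaying margins also appear in Zuo et al. (2026).

We believe two ingredients are new. One is the capped problem (3) together with its stopping rule. The other is the per-triple audit, which turns the aggregate bound of the profile argument into a bound for each deployed policy.

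## Appendix B. Notation for Proofs

Until Section D.5, we fix one call to `Stage` and condition on the past, so its inputs are deterministic. Call $\beta$ *feasible* if some policy has $J^n\ge\beta^n$ for all $n\in[N]$. In that case, fix a policy $\pi^\beta$ that maximizes $J^0$ under these constraints, and put $v(\beta)=J^0(\pi^\beta)$. Statements about $\pi^\beta$ are void otherwise.

**Number of rounds.** Since $n_z\le2^\iota$, each $m_z$ is at most $2^{\iota-3}$ and changes at most $\iota-2$ times. A level doubles only if $576\ell_zL<m_z$, so the same two bounds hold for $\ell_z$. Every round except the last changes some $m_z$ or $\ell_z$. Hence there are at most $R=2d\iota$ rounds.

**Size of $\iota$.** With $s=\log_2\Lambda$, we have $\iota^3\le51^3(1+s/17)^3\le2^{18}\Lambda$. So $2^\iota\ge2^{50}\Lambda^3\ge2^{32}\Lambda^2\iota^3$, which gives

$$R(N+2)+1\le2^\iota,\qquad T+2\le2^\iota,\qquad 2^{21}\nu d\iota^3\kappa^{-2}<2^\iota,\qquad(2d+4)e^{-\iota}\le\delta'. \tag{7}$$

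**Sample stacks.** For each $z$, draw in advance two infinite i.i.d. sequences with law $P_z$, called the training stack and the holdout stack. All stacks are independent. The $j$th visit to $z$ in a training episode uses the $j$th entry of the training stack, and likewise for holdout episodes. Actions in training episodes, actions in holdout episodes, and discarded episodes use separate independent randomness. This construction gives the interaction its correct law.

## Appendix C. Useful Lemmas

### C.1 Concentration Lemmas

**Lemma C.1** (Bernstein's inequality; Maurer and Pontil, 2009, Theorem 10). Let $f$ take values in $[0,1]$. Let $\hat f$ and $s^2$ be its sample mean and unbiased sample variance on $m\ge2$ i.i.d. draws from $p$, and write $\sigma=\sigma(p,f)$. For $u>0$,

$$\mathbb P\Big(|\hat f-pf|>\sigma\sqrt{\tfrac um}+\tfrac um\Big)\le2e^{-u/2},\qquad \mathbb P\Big(|s-\sigma|>\sqrt{\tfrac{2u}{m-1}}\Big)\le2e^{-u}.$$

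Call the sample *typical for $f$* if
$$|\hat f-pf|\le\sigma\sqrt{L/m}+L/m\qquad\text{and}\qquad|s-\sigma|\le\sqrt{L/m}.$$
Apply the two bounds with $u=L$ and $u=L/4$. For a fixed $f$, the sample is atypical with probability at most $4e^{-5\iota^2}$.

**Lemma C.2.** Let $B_t\in[0,1]$ be adapted, with conditional means $\bar B_t$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\iota}$:

$$\sum_{i\le t}B_i\ge\frac12\sum_{i\le t}\bar B_i-\iota,\qquad\qquad \sum_{i\le t}B_i\le2\sum_{i\le t}\bar B_i+\iota.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_{i\le t}(\bar B_i/2-B_i)$ and $\exp\sum_{i\le t}(B_i-2\bar B_i)$ are nonnegative supermartingales. Apply Ville's inequality. ∎

### C.2 RL Lemmas

**Lemma C.3 (Value difference).** Let $p,q$ be kernels on $\mathcal X\cup\{\dagger\}$ in which $\dagger$ is absorbing, with $p_z(\dagger)=c_z$. Fix a policy and one of the payoffs $G^0,\dots,G^N,G^\dagger$. Let $v_p,v_q$ be the expected payoffs, $f_h$ the value functions under $q$, and $u$ the absorption probability under $p$. Suppose that, for all $z=(h,x,a)$,

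$$|(q_z-p_z)f_{h+1}|\le\tfrac18\sqrt{c_z}\,\sigma(p_z,f_{h+1})+\alpha c_z.$$

Then $|v_q-v_p|\le\sqrt{uv_p/8}+(2\alpha+\tfrac1{32})u$.

*Proof.* All expectations are under $p$. Put $z_h=(h,x_h,a_h)$ and

$$e_h=(q_{z_h}-p_{z_h})f_{h+1},\qquad E=\mathbb E\sum_h|e_h|,\qquad S=\mathbb E\sum_h\sigma(p_{z_h},f_{h+1})^2.$$

The summands vanish when $x_h=\dagger$, and there we set $c_{z_h}=0$. Telescoping the Bellman equations gives $v_q-v_p=\mathbb E\sum_he_h$, so it suffices to bound $E$. Since $\mathbb E\sum_hc_{z_h}=u$, Cauchy–Schwarz gives
$$E\le\tfrac18\sqrt{uS}+\alpha u.$$

Let $r_h\ge0$ be the payoff collected at step $h$. Both $p_{z_h}f_{h+1}$ and $Q_h=r_h+p_{z_h}f_{h+1}+e_h$ lie in $[0,1]$. Hence $Q_h^2-(p_{z_h}f_{h+1})^2\le2(r_h+|e_h|)$. Jensen's inequality gives $\mathbb Ef_h(x_h)^2\le\mathbb EQ_h^2$. Therefore

$$
\begin{aligned}
S&=\mathbb Ef_{H+1}(x_{H+1})^2-f_1(x_1)^2+\sum_h\mathbb E\big[f_h(x_h)^2-(p_{z_h}f_{h+1})^2\big]\\
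&\le\mathbb Ef_{H+1}(x_{H+1})+2\,\mathbb E\sum_hr_h+2E\ \le\ 2v_p+2E.
\end{aligned}
$$

Using $\frac18\sqrt{2uE}\le E/2+u/64$, we get $E\le\frac18\sqrt{2uv_p}+E/2+u/64+\alpha u$. Rearranging proves the claim. ∎

**Lemma C.4 (Properties of the update).** Fix $\tilde P$.

(a) $\mathrm{Update}(\mathrm{Update}(\mu,Y),Y')=\mathrm{Update}(\mu,Y+Y')$.

(b) Let $\rho$ be a *mixture*, that is, a policy drawn at random at the start of the episode. For $\mu>0$, define
$$\Phi(\mu)=-\mathbb E_{\rho,\tilde P}\sum_{h:\,x_h\ne\dagger}\ln\mu_h(a_h\mid x_h).$$
If $Y\le1$ and $\mu^+=\mathrm{Update}(\mu,Y)$, then, with expectations under $\tilde P$,
$$\Phi(\mu)-\Phi(\mu^+)\ge\mathbb E_\rho Y-\mathbb E_\mu Y-\mathbb E_\mu Y^2.$$

*Proof.* (a) Let $(Q,W)$ and $(Q',W')$ belong to the two successive updates, and $(Q'',W'')$ to the combined update. The identity $W''=W+W'$ holds at step $H+1$ and at $\dagger$. If it holds at step $h+1$, then $Q_h''=Q_h+Q_h'$, and

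$$e^{W''_h}=\sum_a\mu_he^{Q_h+Q_h'}=e^{W_h}\sum_a\mu^+_he^{Q'_h}=e^{W_h+W'_h}.$$

By backward induction, both policies equal $\mu e^{Q''-W''}$.

(b) Put $Q_h(\dagger,\cdot)=g_\dagger$. By (4) and telescoping,

$$\Phi(\mu)-\Phi(\mu^+)=\mathbb E_\rho\sum_h\big(Q_h(x_h,a_h)-W_h(x_h)\big)=\mathbb E_\rho Y-W_1(x_1).$$

Jensen's inequality gives $e^{W_h(x)}\le\sum_a\mu_h(a\mid x)e^{g_h(x,a)}\tilde P_{(h,x,a)}e^{W_{h+1}}$. Iterating yields $e^{W_1(x_1)}\le\mathbb E_\mu e^Y$. Finally, $e^y\le1+y+y^2$ for $y\le1$, so $W_1(x_1)\le\mathbb E_\mu Y+\mathbb E_\mu Y^2$. ∎

## Appendix D. Proofs for Theorem 4.1

### D.1 Failure Events and Their Probabilities

By Lemma C.4(a), every candidate has a *name*. This is either the symbol $\bar\pi$ or a vector $\lambda\in\{0,\dots,T\}^{N+2}$, which stands for $\mathrm{Update}(\text{uniform},\sum_j\lambda^jY^j)$ in the model of that round.

A *schedule* is a sequence $(m^s_z,\ell^s_z)_{s\in[R],z\in\mathcal Z}$ that is nondecreasing in $s$, with entries in $\{0,1,2,4,\dots,2^{\iota-1}\}$ and $\ell^s_z\ge1$. A schedule and the training stacks determine a model (2) for each round. A run determines a schedule, which we pad to length $R$ by repetition.

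A *record* consists of a schedule, a subset $\mathcal Z'\subseteq\mathcal Z$, and, for each $z\in\mathcal Z'$, a round $s_z$ with $m_z^{s_z}\ge2$, a name, and one of the $N+2$ payoffs. For $z=(h,x,a)\in\mathcal Z'$, let $f_z$ be the step-$(h+1)$ value function of the named policy for that payoff, in the model of round $s_z$. The record is *realized* if

$$|(\hat P_z-P_z)f_z|>\sigma(P_z,f_z)\sqrt{\gamma_z}+\gamma_z\qquad\text{for all }z\in\mathcal Z', \tag{8}$$

where $\hat P_z$ and $\gamma_z$ are those of round $s_z$. Its *weight* is $\omega=\sum_{z\in\mathcal Z'}\ell_z^{s_z}$.

Finally, let $\check n_z$ be the length of the holdout list. For the $t$th pair of episodes, let $w_z^t$ be the probability that the deployed policy visits $z$. Let $B_t=1-\prod_h(1-c_{z_h})$, evaluated along that pair's training trajectory, and let $\bar B_t$ be its conditional mean.

**Lemma D.1.** With probability at least $1-\delta'$, all of the following hold.

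- **(E1)** For each $z=(h,x,a)$ and each power of two $m\in[2,2^\iota]$, the first $m$ entries of the training stack are typical for the $X$ state indicators. They are also typical for the true step-$(h+1)$ value functions of $\bar\pi$ and $\pi^\beta$ for $G^0,\dots,G^N$.
- **(E2)** In every audit, the holdout sample is typical for every tested function.
- **(E3)** No record of weight at least $(N+1)d/2$ is realized.
- **(E4)** After any number $t$ of pairs, and for all $z$,
$$n_z\le2\sum_{i\le t}w_z^i+\iota,\qquad \check n_z\ge\frac12\sum_{i\le t}w_z^i-\iota,\qquad \sum_{i\le t}B_i\ge\frac12\sum_{i\le t}\bar B_i-\iota.$$

*Proof.* **(E1).** The functions are deterministic, so the failure probability is at most $4d\iota(X+2N+2)e^{-5\iota^2}\le e^{-\iota}$.

**(E2).** Consider a *look-ahead run*, which reads the first $m_z$ entries of each holdout stack whether or not they have been collected. The actual run agrees with it until the actual run ends. It therefore suffices to treat the look-ahead run. That run uses the holdout stacks only through the audit verdicts, and it makes no use of the holdout trajectories.

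Fix $z$ and condition on all randomness except the holdout stack of $z$. For a set $I\subseteq[R]$ with $|I|\le\iota$, consider the run in which an audit at $z$ is declared to fail exactly when its round lies in $I$. The decisions of this run do not depend on the holdout stack of $z$. So it submits at $z$ a fixed collection of at most $R(N+2)$ pairs (sample size, function).

The audit at $z$ fails at most $\iota$ times, so the look-ahead run coincides with one of these runs. There are at most $(R+1)^\iota\le2^{\iota^2}$ sets $I$. A union bound over $z$, $I$ and the submitted pairs bounds the failure probability by $4d\,2^{\iota^2+\iota}e^{-5\iota^2}\le e^{-\iota}$.

**(E3).** Each coordinate of a schedule is determined by the first round, if any, in which it is at least each power of two. So there are at most $(R+1)^{2d\iota}\le2^{2d\iota^2}$ schedules. By (7), the remaining choices for each $z$, including $z\notin\mathcal Z'$, number at most $2^{\iota(N+3)}$. The number of records is thus at most

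$$2^{d\iota(2\iota+N+3)}\le e^{3(N+1)d\iota^2}.$$

Fix a record. Both (4) and policy evaluation run backward in $h$. Hence, for $z=(h,x,a)$, the function $f_z$ depends only on the training stacks at steps greater than $h$.

Reveal the training stacks in the order $h=H,\dots,1$. Given the later steps, the events in (8) at step $h$ involve distinct stacks and are independent. By Lemma C.1, the event at $z$ has conditional probability at most $2\exp(-\ell_z^{s_z}L/2)$. The record is therefore realized with probability at most $2^de^{-10\iota^2\omega}$. A union bound shows that (E3) fails with probability at most

$$\exp\big(3(N+1)d\iota^2+d-5(N+1)d\iota^2\big)\le e^{-\iota}.$$

**(E4).** Apply Lemma C.2 a total of $2d+1$ times, in the natural filtration of the actual run. Both episodes of pair $t$ visit $z$ with conditional probability $w^t_z$.

The total failure probability is at most $(2d+4)e^{-\iota}\le\delta'$. ∎

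In Sections D.2–D.4 we work on the event that (E1)–(E4) hold.

### D.2 Bounds for Policy Estimation

Let $f$ be tested at $z$, and write $\sigma=\sigma(P_z,f)$. Since $L/m_z\le\gamma_z$, (E2) gives $|\check P_zf-P_zf|\le\sigma\sqrt{\gamma_z}+\gamma_z$ and $|\check s_z(f)-\sigma|\le\sqrt{\gamma_z}$. By the triangle inequality,

$$\text{(5) holds}\ \Longrightarrow\ |(\hat P_z-P_z)f|\le3\sigma\sqrt{\gamma_z}+7\gamma_z, \tag{9}$$

$$\text{(5) fails}\ \Longrightarrow\ |(\hat P_z-P_z)f|>\sigma\sqrt{\gamma_z}+\gamma_z. \tag{10}$$

**Lemma D.2 (Total level).** Throughout the stage, $\sum_z\ell_z\le2\nu d$.

*Proof.* It suffices to consider the final levels. For each $z$ with $\ell_z>1$, take its last failed audit, which took place at level $\ell_z/2$. By (10), these audits and the run's schedule form a realized record. So (E3) gives
$$\sum_z\ell_z\le d+2\omega\le(N+2)d\le2(N+1)d.$$

For the other bound, let $c_z<1$ and let $f:\mathcal X\to[0,1]$ be arbitrary. Applying (E1) to the indicators and using Cauchy–Schwarz,

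$$|(\hat P_z-P_z)f|\le\sum_y\Big(\sqrt{\tfrac{P_z(y)L}{m_z}}+\tfrac L{m_z}\Big)|f(y)-P_zf|\le\sigma(P_z,f)\sqrt{\tfrac{XL}{m_z}}+\tfrac{XL}{m_z}.$$

By (10), no audit at $z$ fails once $\ell_z\ge X$. Hence $\ell_z\le2X$ for every $z$. ∎

Call a policy *accurate* in a round if
$$|\tilde J^n(\pi)-J^n(\pi)|\le3\sqrt{U(\pi)}\qquad\text{for }n=0,\dots,N.$$
Let $P'_z=(1-c_z)P_z+c_z\mathbb 1_\dagger$, and let $U'(\pi)$ be the absorption probability under $P'$.

**Lemma D.3 (Estimation error).** In every round, $\bar\pi$ and $\pi^\beta$ are accurate. A candidate $\pi$ that passes all audits is accurate and satisfies $U'(\pi)\ge U(\pi)/2$.

*Proof.* For any law $p$ on $\mathcal X$, the law of total variance gives

$$\sigma\big((1-c)p+c\mathbb 1_\dagger,\,f\big)\ge(1-c)\,\sigma(p,f). \tag{11}$$

*Candidates.* Take $p=P'$ and $q=\tilde P$ in Lemma C.3. If $c_z=1$, then $q_z=p_z$. Otherwise $q_z-p_z=(1-c_z)(\hat P_z-P_z)$ and $c_z=576\gamma_z$. By (9) and (11), the hypothesis holds with $\alpha=1/64$ for all $N+2$ payoffs.

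For $G^\dagger$, the lemma gives $|U-U'|\le(8^{-1/2}+\frac1{16})U'\le U'/2$. Hence $U/2\le U'\le2U$.

Trajectories under $P$ and $P'$ can be coupled to agree until absorption. So the expectations of $G^n$ under these two kernels differ by at most $U'$. Applying the lemma to $G^n$ and using $U\le1$,

$$|\tilde J^n-J^n|\le\sqrt{U'/8}+\tfrac{17}{16}U'\le\tfrac12\sqrt U+\tfrac{17}8U\le3\sqrt U.$$

*The policies $\bar\pi$ and $\pi^\beta$.* Take $p=\tilde P$ and $q=P$. Now $f=f_{h+1}$ is a true value function, with $f(\dagger)=0$, and
$$(q_z-p_z)f=(1-c_z)(P_z-\hat P_z)f+c_zP_zf.$$
Suppose that $c_z<1$. The unbiased sample variance is at most $2\sigma(\hat P_z,f)^2$, so (E1) gives
$$|(P_z-\hat P_z)f|\le\sqrt{2\gamma_z}\,\sigma(\hat P_z,f)+2\gamma_z.$$
By (11), the hypothesis of Lemma C.3 holds with $\alpha=65/64$. It holds trivially when $c_z=1$. Thus $|\tilde J^n-J^n|\le\sqrt{U/8}+\frac{33}{16}U\le3\sqrt U$. ∎

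**Lemma D.4 (Stage length).** The stage does not abort, and it lasts $O(\Gamma d\iota^3\kappa^{-2})$ episodes.

*Proof.* If $c_z<1$, then $m_z\ge L$, and (E4) gives
$$\check n_z\ge n_z/4-5\iota/4\ge2m_z-5\iota/4\ge m_z.$$
So there is no abort in step 3.

A policy deployed in step 5 has passed all audits and has $U(\pi)>\kappa^2$. Therefore $\bar B_t=U'(\pi)\ge\kappa^2/2$ by Lemma D.3.

Before each pair, $c_z\le9216\,\ell_zL/(n_z+1)$. This is trivial for $n_z<8$, and it follows from $n_z+1\le16m_z$ otherwise. Now use $B_t\le\sum_hc_{z_h}$, the bound $\sum_{j\le2^\iota}1/j\le\iota$, and Lemma D.2. After $t$ pairs, (E4) gives

$$\frac{t\kappa^2}4-\iota\le\sum_{i\le t}B_i\le9216\,L\iota\cdot2\nu d=368640\,\nu d\iota^3.$$

Hence $t\le2^{21}\nu d\iota^3\kappa^{-2}$, which is less than $2^\iota$ by (7). So there is no abort in step 5.

The remaining episodes are those of step 1. They number at most $R\lceil T/M\rceil=O((1+H/M)d\iota^2\kappa^{-2})$. ∎

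### D.3 Primal-Dual Analysis

We extend $U$ and $\mathsf O^n$ linearly to mixtures. Mixtures are used only in the analysis.

**Lemma D.5 (Planning).** If a mixture $\rho$ satisfies the constraints of (3), then `Plan` returns a policy $\pi$ with $\mathsf O^0(\pi)\ge\mathsf O^0(\rho)-\kappa$.

*Proof.* Suppose that no marked iterate has $\mathsf O^0(\mu)\ge\mathsf O^0(\rho)-\kappa$. We show that every step decreases the potential $\Phi$ of Lemma C.4(b) by more than $\eta\kappa^2/2=\kappa^2/648$.

If $j=\dagger$, the decrease is at least
$$\eta\big((1-\eta)U(\mu)-U(\rho)\big)>\eta\kappa^2\big(80(1-\eta)-40\big)>\eta\kappa^2/2.$$

If $j\ne\dagger$, then $U(\mu)\le80\kappa^2$ and $\mathsf O^j(\rho)-\mathsf O^j(\mu)>\kappa$. The latter follows from the selection rule when $j\in[N]$, and from our supposition when $j=0$. The mean of $Y^j$ is $\eta\kappa\,\mathsf O^j$, and
$$\mathbb E_\mu(Y^j)^2\le2\eta^2(\kappa^2+U(\mu))\le162\eta^2\kappa^2.$$
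So the decrease exceeds $\eta\kappa^2-162\eta^2\kappa^2=\eta\kappa^2/2$.

Over $T$ steps, the total decrease exceeds $H\ln A$. This is impossible, since $\Phi\ge0$ and $\Phi(\text{uniform})\le H\ln A$. ∎

**Lemma D.6 (Optimism under the cap).** Suppose that $\beta$ is feasible. Let $\mu$ be accurate, with $U(\mu)\le\kappa^2$ and $J^n(\mu)\ge\beta^n-20\kappa$ for all $n\in[N]$. Then `Plan` returns a policy $\pi$ with

$$\mathsf O^0(\pi)\ge\min\{v(\beta),\,J^0(\mu)+20\kappa\}-6\kappa.$$

*Proof.* Since $3\sqrt U\le U/(2\kappa)+5\kappa$, every accurate policy satisfies

$$\mathsf O^n\ge J^n+\frac U{2\kappa}-5\kappa\qquad(0\le n\le N). \tag{12}$$

If $U(\pi^\beta)\le40\kappa^2$, let $\rho=\pi^\beta$. Then $\mathsf O^n(\rho)\ge J^n(\pi^\beta)-5\kappa$.

Otherwise, let $\rho$ be the mixture of $\mu$ and $\pi^\beta$ with $U(\rho)=40\kappa^2$. Averaging (12) gives $\mathsf O^n(\rho)\ge\min\{J^n(\mu),J^n(\pi^\beta)\}+15\kappa$.

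In both cases,
$$\mathsf O^n(\rho)\ge\min\{J^n(\pi^\beta),\,J^n(\mu)+20\kappa\}-5\kappa\qquad(0\le n\le N).$$
For $n\in[N]$, the right-hand side is at least $\beta^n-5\kappa$. So $\rho$ satisfies the constraints of (3), and Lemma D.5 completes the proof. ∎

### D.4 Optimality Gap and Constraint Violation Analysis

**Lemma D.7 (One stage).** Suppose that $J^n(\bar\pi)\ge\beta^n-20\kappa$ for all $n\in[N]$. With probability at least $1-\delta'$:

(a) The stage lasts $O(\Gamma d\iota^3\kappa^{-2})$ episodes.

(b) For all $n\in[N]$, every deployed policy has $J^n\ge\beta^n-113\kappa$, and a returned policy has $J^n\ge\beta^n-10\kappa$.

(c) If $\beta$ is feasible, the stage returns a policy with $J^0\ge v(\beta)-10\kappa$, and every deployed policy has
$$J^0\ge\min\{v(\beta),\,J^0(\bar\pi)+20\kappa\}-113\kappa.$$

*Proof.* Part (a) is Lemma D.4. The claims about deployed policies are immediate for $\bar\pi$.

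Any other deployed policy, and any returned policy, is an output $\pi$ of `Plan` that passed all audits in a round with $U(\bar\pi)\le\kappa^2$. It was marked, so $U(\pi)\le80\kappa^2$ and $\mathsf O^n(\pi)\ge\beta^n-6\kappa$ for $n\in[N]$. By Lemma D.3, for $0\le n\le N$,

$$\mathsf O^n(\pi)-J^n(\pi)\le3\sqrt{U(\pi)}+\frac{U(\pi)}\kappa\le\begin{cases}107\kappa&\text{always},\\ 4\kappa&\text{if }U(\pi)\le\kappa^2.\end{cases} \tag{13}$$

This proves (b).

Now let $\beta$ be feasible. In each round with $U(\bar\pi)\le\kappa^2$, Lemma D.6 applies with $\mu=\bar\pi$. Together with (13), it gives the bound for deployed policies. It also shows that step 2 never returns $\bot$. The stage does not abort either, so it returns a policy $\pi$.

This policy is accurate, has $U(\pi)\le\kappa^2$, and satisfies (b). We may therefore apply Lemma D.6 in the last round with $\mu=\pi$. By (13),

$$J^0(\pi)\ge\min\{v(\beta),\,J^0(\pi)+20\kappa\}-10\kappa.$$

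The second term cannot attain the minimum, so $J^0(\pi)\ge v(\beta)-10\kappa$. ∎

### D.5 Proof of Theorem 4.1

The hypothesis of Lemma D.7 holds at the first call, where $\beta^n\le2$ and $20\kappa=10$. If a call returns a policy, part (b) gives the hypothesis for the next call, because $\kappa$ is halved and the thresholds do not increase. If a call returns $\bot$, the hypothesis is also preserved. A union bound shows that, with probability at least $1-\sum_i2^{-i}\delta=1-\delta$, the conclusions of Lemma D.7 hold for every call. This argument covers both initial margins, and we work on this event from now on.

Let $\xi=0$. Then $\beta=b/H$ is feasible and $v(\beta)=J^0(\pi^\star)$. Every call returns a policy, so call $i$ has accuracy $\kappa_i=2^{-i}$. Its incumbent satisfies $J^0(\bar\pi)\ge J^0(\pi^\star)-20\kappa_i$, trivially for $i=1$ and by (c) for $i>1$. By (b) and (c), every episode $k$ of call $i$ has

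$$\Delta^k\le113H\,2^{-i}.$$

Suppose that $\Delta^k>\varepsilon$. Then $2^i<113H/\varepsilon$. For every $j\le i$, the parameter $\iota_j$ of call $j$ is thus $O\big(\ln\frac{(N+2)XAH^2}{\varepsilon\delta}\big)$. By (a),

$$k\le\sum_{j\le i}O(\Gamma d\,\iota_j^3\,4^j)=O\Big(\frac{\Gamma XAH^3}{\varepsilon^2}\ln^3\frac{(N+2)XAH^2}{\varepsilon\delta}\Big).$$

This is at most $F(\varepsilon)$ for a large enough absolute constant $C$. ∎

## Appendix E. Proof of Theorem 4.4

We work on the event of Section D.5 and put $g=b_{\rm gap}/H\in(0,1]$.

**Tightened problems.** For $0\le\xi\le g$, mix $\pi^\star$ and $\pi_{\rm safe}$ with weights $1-\xi/g$ and $\xi/g$. The occupancy measures of Markov policies form a convex set (Altman, 1999), so some Markov policy has the same values as this mixture. Hence $b/H+\xi$ is feasible, and

$$v(b/H+\xi)\ge J^0(\pi^\star)-\xi/g. \tag{14}$$

By Lemma D.7(c), a call returns $\bot$ only if $\xi>g$. Induction over the updates in Algorithm 1 now shows that every call has

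$$\min\{g/2,\,113\kappa\}\le\xi\le113\kappa. \tag{15}$$

**Late calls.** Fix $\varepsilon\in(0,H]$ and put $\kappa_0=g\varepsilon/(339H)\le g/339$. Consider a call with $\kappa\le\kappa_0$. By (15), $\xi=113\kappa$. So all its deployed policies are safe, by Lemma D.7(b).

Its incumbent was returned by a call with accuracy $2\kappa$ and margin at most $226\kappa\le g$. By (14) and Lemma D.7(c),
$$J^0(\bar\pi)\ge J^0(\pi^\star)-226\kappa/g-20\kappa.$$
Applying both again to the current call, every deployed policy satisfies

$$J^0\ge J^0(\pi^\star)-\frac{226\kappa}g-113\kappa\ge J^0(\pi^\star)-\frac\varepsilon H.$$

**Early calls.** The calls with $\kappa>\kappa_0$ form an initial segment. Along those that return a policy, $\kappa$ halves each time. Along those that return $\bot$, $\xi$ at least halves each time, while $\xi>g$ and $\kappa\ge\xi/113$. So there are $O(\ln(1/\kappa_0))$ early calls, and summing geometric series gives

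$$\sum_{\text{early calls}}\kappa^{-2}=O(\kappa_0^{-2}),\qquad\sum_{\text{early calls}}\kappa^{-1}=O(\kappa_0^{-1}). \tag{16}$$

Each early call has $\iota=O\big(\ln\frac{(N+2)d}{\kappa_0\delta}\big)$. By Lemma D.7(a) and (16), the early calls last $O(F(g\varepsilon))$ episodes in total. This proves the first claim.

For the second claim, take $\varepsilon=H$. Only early calls can violate a constraint, and each of their episodes does so by at most $113H\kappa$. By Lemma D.7(a) and (16),

$$\sum_{k=1}^\infty\Delta^k_{\rm vio}\le\sum_{\text{early calls}}113H\kappa\cdot O(\Gamma d\iota^3\kappa^{-2})=\tilde O\Big(\frac{\Gamma dH}{g}\Big)=\tilde O\Big(\frac{\Gamma XAH^3}{b_{\rm gap}}\Big).\qquad∎$$
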